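# N-PERSON LINEAR-QUADRATIC DIFFERENTIAL GAMES: THE EXACT SMALLNESS CONDITION AND SHARP CONSTANTS FOR THE PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Mills, Zheng and Shaw justify a min-max penalty method for N-person differential games under an unquantified smallness hypothesis. For open-loop linear-quadratic games with integral costs, we find the exact range of norm bounds under which the method is valid. Everywhere outside that range we construct counterexamples with constant matrices. If only upper bounds common to all players are given, the condition is that the total coupling be less than 8. At relative distance $\theta\to0$ from this threshold, the largest penalty parameter that is safe for all such games is asymptotic to $16\theta^2/(N(N+2))$ in natural units. The worst-case error constant has exact order $\theta^{-2}$, whatever the ratios of the penalty parameters.

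## §0. Introduction

In [1], Chen, Mills, Zheng and Shaw compute equilibria by penalizing the $N+1$ differential constraints of a min-max problem of Nikaido–Isoda type [7]. Their Theorem 1.2, which extends a result of Polyak [8], gives a unique critical point and an error $O(\max\varepsilon_j)$ for small penalty parameters. It rests on a hypothesis (B6) that the input matrices be small. No size is specified, and the authors report that they cannot check the hypothesis in their first example.

We determine how far (B6) can be weakened, and how large the constants in the theorem must be. We treat the linear-quadratic games of [1, §2] with $N\ge2$, before discretization.

Let $\beta_i$ be the product of the squared norms of player $i$'s input-to-state map and observation matrix, with the control weight normalized to $I$. Put $a=\max(\beta_1,\dots,\beta_N,\frac12\sum\beta_i)$ and $b=\sum\beta_i-a$. We show that the weakest condition on the $\beta_i$ that can replace (B6) is

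$$\frac1{\sqrt{4+3a}}+\frac1{\sqrt{4+3b}}>\frac12. \tag{0.1}$$

If no $\beta_i$ exceeds the sum of the others, this reads $\sum\beta_i<8$. The same condition is optimal for the existence and uniqueness of the equilibrium.

Solvability on short intervals goes back to Lukes and Russell [6], and examples of failure to Eisele [3]. Engwerda [4] gives an exact matrix test for an individual game. Recent work on many-player games uses monotonicity conditions that weaken as the horizon shrinks; see [2]. To our knowledge, neither the optimal range of norm bounds nor the optimal penalty constants have been found before.

Three known ideas enter our work. The sufficiency of $\sum\beta_i<8$ can also be read off from Strang's inequality $SQ+QS\ge-\frac14I$ for $0\le S,Q\le I$ [10]. The plane sections of the sets $\Lambda_i$ in §1 are products of two discs, as in the scaled relative graphs of [5]. Weighting the players, as we do in Proposition 1.3, is Rosen's device [9].

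The following notation is used.

- $H^1_{0n}=\{x\in H^1(0,T;\mathbb R^n):x(0)=0\}$. The norm $\|\cdot\|$ is the $L^2$ norm or the induced operator norm.
- $R$ is the inverse of $\frac d{dt}-A:H^1_{0n}\to L^2$. It is compact on $L^2$, and $R^*$ is injective.
- $K_i=RB_i$ and $Ku=\sum_iK_iu_i$.
- $Q_i=C_i^*C_i$ and $Q_0=\sum_iQ_i$.
- $F_i(x)=\frac12\|C_ix-z_i\|^2$ and $F_0=\sum_iF_i$.
- $(Gu)_i=u_i+K_i^*Q_iKu$, $\;D_i=I+K_i^*Q_iK_i$, and $D=\operatorname{diag}(D_i)$.

Sums run from $1$ to $N$ unless otherwise marked.

The exact condition is proved in §1, and the penalty constants are found in §2. In §3 we find the stronger condition needed for solvability at all values of the parameters. Two examples occupy §4.

## §1. The Exact Smallness Condition. Extremal Games.

Consider the game

$$\dot x=Ax+\sum_iB_iu_i+f,\quad x(0)=0,\qquad J_i=F_i(x)+\tfrac12\langle M_iu_i,u_i\rangle$$

on $[0,T]$. The matrices are bounded and measurable, $f,z_i\in L^2$, and each $M_i$ is uniformly positive definite. Replacing $u_i$ by $M_i^{1/2}u_i$, we take $M_i=I$. The open-loop equilibria are then the solutions of

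$$Gu=g,\qquad g_i=K_i^*C_i^*(z_i-C_iRf). \tag{1.1}$$

The penalized functional of [1, (2.1)] is

$$J_\varepsilon=\tfrac12\|u\|^2+\Big[F_0(x)+\frac{\|r\|^2}{\varepsilon_0}\Big]-\sum_i\Big[\tfrac12\|v_i\|^2+F_i(x^i)+\frac{\|r_i\|^2}{\varepsilon_i}\Big], \tag{1.2}$$

where $x,x^i\in H^1_{0n}$ and

$$r=\dot x-Ax-\sum_jB_ju_j-f,\qquad r_i=\dot x^i-Ax^i-\sum_{j\ne i}B_ju_j-B_iv_i-f.$$

It is maximized over all $(x^i,v_i)$ and then minimized over $(x,u)$. We say that *the penalty theorem holds* for a game if, for all sufficiently small $\varepsilon_0,\dots,\varepsilon_N>0$, the functional $J_\varepsilon$ has exactly one critical point, and its component $u_\varepsilon$ lies within $O(\max\varepsilon_j)$ of an equilibrium.

Fix $\ell,s_i,q_i>0$ and $0\le\mu_i\le q_i$. Let $\mathcal G$ be the class of all games, of any dimensions and duration, such that

(A1) $\|R\|\le\ell$;

(A2) $\|K_i\|^2\le s_i$;

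(A3) $\mu_iI\le Q_i(t)\le q_iI$.

Put $c_i=\frac12(q_i+\mu_i)$ and $d_i=\frac12(q_i-\mu_i)$. Fix a unit vector $e\in\mathbb R^3$ and define

$$\Lambda_i=\{w\in\mathbb R^3:|w|^2\le s_i(d_i|w|-c_i\,w\cdot e)\},\qquad \gamma=\max\{\alpha:\alpha e\in\Lambda_1+\dots+\Lambda_N\}.$$

Each $\Lambda_i$ is compact and star-shaped about $0$. Closed forms for the condition $\gamma<1$ are given in Proposition 1.3.

**Theorem 1.1** The following are equivalent:

(i) $\gamma<1$;

(ii) every game in $\mathcal G$ has exactly one equilibrium;

(iii) the penalty theorem holds for every game in $\mathcal G$.

If $\gamma\ge1$, then (ii) and (iii) fail for a game with $n=3$, $A=0$, scalar controls and constant $B_i,C_i$. For suitable $z_i$, this game has no equilibrium.

**Proof:** We first eliminate all variables except $u$. Use $r,r_i$ as variables in place of $x,x^i$. With $y=Rf+Ku$,

$$x=y+Rr,\qquad x^i=y+K_i(v_i-u_i)+Rr_i.$$

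For fixed $u$, each bracket in (1.2) is a uniformly convex quadratic in its own variables, $r$ or $(v_i,r_i)$. Replace each bracket by its minimum and call the result $V_\varepsilon(u)$. The critical points of $J_\varepsilon$ correspond one to one to those of $V_\varepsilon$.

If all residuals are held at $0$, the minimizing $v_i$ is the best reply $u_i-D_i^{-1}(Gu-g)_i$, and the value of (1.2) is $\frac12\langle D^{-1}(Gu-g),Gu-g\rangle$. Let $y^i$ be the state produced by this best reply, and put

$$p_0(u)=R^*\nabla F_0(y),\qquad p_i(u)=R^*\nabla F_i(y^i).$$

These maps are affine, with linear parts

$$P_0h=R^*Q_0Kh,\qquad P_ih=R^*Q_i\big(Kh-K_iD_i^{-1}(Gh)_i\big).$$

After minimization in $v_i$, the $i$-th bracket equals its value at $r_i=0$ plus

$$\langle p_i(u),r_i\rangle+\tfrac12\langle(E_i+2/\varepsilon_i)r_i,r_i\rangle,$$

where $E_i\ge0$ is bounded and independent of $u$ and $\varepsilon$. The first bracket has the same form, with $E_0=R^*Q_0R$. Put $\Theta_i=(E_i+2/\varepsilon_i)^{-1}$, so that $0<\Theta_i\le\varepsilon_i/2$ and $\Theta_i=\varepsilon_i/2+O(\varepsilon_i^2)$. Then

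$$2V_\varepsilon(u)=\langle D^{-1}(Gu-g),Gu-g\rangle-\langle\Theta_0p_0,p_0\rangle+\sum_i\langle\Theta_ip_i,p_i\rangle.$$

The Hessian of $V_\varepsilon$ is therefore

$$H_\varepsilon=H_0-P_0^*\Theta_0P_0+\sum_iP_i^*\Theta_iP_i,\qquad H_0=G^*D^{-1}G. \tag{1.3}$$

Both $G$ and $H_\varepsilon$ are compact perturbations of $I$. In particular, $J_\varepsilon$ has exactly one critical point if and only if $H_\varepsilon$ is injective.

At an equilibrium $\hat u$, put $\hat p_i=p_i(\hat u)$. Up to sign these are the multipliers of [1], and $\hat p_0=\sum_i\hat p_i$. The critical point equation becomes

$$H_\varepsilon(u_\varepsilon-\hat u)=P_0^*\Theta_0\hat p_0-\sum_iP_i^*\Theta_i\hat p_i. \tag{1.4}$$

**Lemma 1.2** The penalty theorem holds for a game if and only if $G$ is injective.

**Proof:** If $G$ is injective, it is invertible and $H_0$ is coercive. The claim follows from (1.3) and (1.4).

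Suppose instead that $\ker G\neq0$. Every $h\in\ker G$ satisfies $h_i=-K_i^*Q_iKh=-B_i^*P_ih$. Hence $H_0+\sum_iP_i^*\Theta_iP_i$ is nonnegative and injective, and so coercive. Thus $H_\varepsilon$ is coercive when $\varepsilon_1,\dots,\varepsilon_N$ are fixed and $\varepsilon_0$ is small enough.

On the other hand, let $0\ne h\in\ker G$. Then $P_0h\neq0$, since $Q_0Kh=0$ would force every $Q_iKh=0$ and hence $h=0$. Thus $\langle H_\varepsilon h,h\rangle<0$ when $\varepsilon_0$ is fixed and the other parameters are small enough.

Both cases occur in every cube $(0,\bar\varepsilon)^{N+1}$. By continuity of the bottom of the spectrum, $H_\varepsilon$ is singular somewhere in that cube. □

It remains to show that some game in $\mathcal G$ has $\ker G\ne0$ exactly when $\gamma\ge1$.

Let $Gh=0$ with $h\ne0$. Then $W=Kh\ne0$, and we normalize $\|W\|=1$. Put $w_i=K_ih_i$. Since $\|Q_i-c_iI\|\le d_i$,

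$$\|w_i\|^2/s_i\le\|h_i\|^2=-\langle Q_iW,w_i\rangle\le d_i\|w_i\|-c_i\langle w_i,W\rangle. \tag{1.5}$$

Write $w_i=\xi_iW+w_i^\perp$ with $w_i^\perp\perp W$. Then $\sum\xi_i=1$ and $\sum w_i^\perp=0$. No $\|w_i^\perp\|$ exceeds the sum of the others, so the plane $e^\perp$ contains vectors $\omega_i$ of these lengths with sum zero. By (1.5), $\xi_ie+\omega_i\in\Lambda_i$. These vectors add up to $e$, so $\gamma\ge1$.

Conversely, let $\gamma\ge1$. By star-shapedness, $e=\sum w_i$ with $w_i\in\Lambda_i$. Take

$$n=3,\quad A=0,\quad T=\frac{\pi\ell}2,\quad \psi=\sqrt{2/T}\,\sin\frac t\ell,\quad\chi=\sqrt{2/T}\,\cos\frac t\ell. \tag{1.6}$$

Then $R$ is integration, $\|R\|=\ell$, $\|\psi\|=\|\chi\|=1$, $R\chi=\ell\psi$ and $R^*\psi=\ell\chi$.

If $w_i=0$, take $B_i=0$, $C_i=\sqrt{q_i}\,I$ and $h_i=0$. Otherwise, choose a symmetric orthogonal matrix $O_i$ with $O_ie=-w_i/|w_i|$, and set

$$C_i=(c_iI+d_iO_i)^{1/2},\qquad\tau_i=-w_i\cdot Q_ie,\qquad B_i=\frac{w_i}{\ell\sqrt{\tau_i}},\qquad h_i=\sqrt{\tau_i}\,\chi.$$

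Here $\tau_i=d_i|w_i|-c_iw_i\cdot e\ge|w_i|^2/s_i>0$, so (A1)–(A3) hold. Moreover $K_ih_i=\psi w_i$, $Kh=\psi e$ and $K_i^*Q_iKh=-h_i$. Hence $Gh=0$.

Finally, choose $k\ne0$ with $G^*k=0$. Since $k_j=-K_j^*\sum_iQ_iK_ik_i$, the functions $z_i=C_iK_ik_i$ do not all vanish. With these targets and $f=0$ we get $\langle g,k\rangle=\sum\|z_i\|^2>0$, so (1.1) has no solution. This proves Theorem 1.1. □

**Proposition 1.3**

(i) We have
$$\gamma\le\frac18\sum_is_i\frac{(q_i-\mu_i)^2}{q_i+\mu_i}.$$
Equality holds if none of the numbers $\eta_i=s_id_i(4-d_i^2/c_i^2)^{1/2}$ exceeds the sum of the others.

(ii) If all $\mu_i=0$, then $\gamma<1$ is equivalent to (0.1), with $\beta_i=s_iq_i$.

**Proof:** (i) On $\Lambda_i$,

$$w\cdot e\le\frac{d_i|w|-|w|^2/s_i}{c_i}\le\frac{s_id_i^2}{4c_i}.$$

Equality holds on a circle of radius $\eta_i/4$ about the axis $\mathbb Re$. Summing gives the bound. Under the stated condition, one point can be chosen on each circle so that the components orthogonal to $e$ cancel.

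(ii) Now $\Lambda_i=\beta_i\Lambda$ with $\Lambda=\{w:2|w|^2\le|w|-w\cdot e\}$, and $\eta_i$ is proportional to $\beta_i$. If $a=b$, part (i) gives $\gamma=a/4$, as required.

So let $a=\beta_1>b=\sum_{i\ge2}\beta_i$. The number $\gamma$ is homogeneous of degree one in $\beta$. Along each ray, the left side of (0.1) decreases strictly from $1$ to $0$. It therefore suffices to prove that $\gamma=1$ when equality holds in (0.1). In that case, for some $\lambda>1$,

$$a=\tfrac43\lambda(\lambda+2),\qquad b=\frac{4(2\lambda+1)}{3\lambda^2}.$$

Put $\nu=1+\lambda+\lambda^2$, $\bar\rho_1=\lambda(\lambda+2)/\nu$ and $\bar\rho_2=(2\lambda+1)/\nu$.

Suppose $e=\sum w_i$ with $\alpha w_i\in\Lambda_i$ and $\alpha>0$. Let $\rho_1=|w_1|$, $\rho_2=\sum_{i\ge2}|w_i|$ and $\xi=w_1\cdot e$. The definition of $\Lambda$, the Cauchy–Schwarz inequality and $|e-w_1|\le\rho_2$ give

$$\frac{2\alpha\rho_1^2}a\le\rho_1-\xi,\qquad\frac{2\alpha\rho_2^2}b\le\rho_2-1+\xi,\qquad2\xi\ge1+\rho_1^2-\rho_2^2.$$

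Add the first two inequalities with weights $\lambda$ and $1$, and use the third. With $Z=2\lambda\rho_1^2/a+2\rho_2^2/b>0$, we get

$$\begin{aligned}\alpha Z&\le\lambda\rho_1+\rho_2-1-\tfrac{\lambda-1}2(1+\rho_1^2-\rho_2^2)\\&=Z-\frac{\nu(\rho_1-\bar\rho_1)^2}{2(\lambda+2)}-\frac{\nu(\rho_2-\bar\rho_2)^2}{2(2\lambda+1)}.\end{aligned}$$

Hence $\gamma\le1$.

For the reverse inequality, note that $\bar\rho_1^2-\bar\rho_1\bar\rho_2+\bar\rho_2^2=1$. We can therefore write $e=w_1+w'$, where $w_1$ and $w'$ have lengths $\bar\rho_1$ and $\bar\rho_2$ and make an angle $2\pi/3$. Then

$$|w_1|-w_1\cdot e=\frac{3\bar\rho_1}{2\nu}=\frac{2\bar\rho_1^2}a,\qquad|w'|-w'\cdot e=\frac{3\lambda^2\bar\rho_2}{2\nu}=\frac{2\bar\rho_2^2}b.$$

Thus $w_1\in\Lambda_1$, and $\beta_iw'/b\in\Lambda_i$ for $i\ge2$. Hence $\gamma\ge1$. □

**Corollary 1.4** Let $A+A^*\le0$. In the original variables, suppose that

$$T^2\sum_i\|B_iM_i^{-1}B_i^*\|_\infty\,\|C_i\|_\infty^2<2\pi^2.$$

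Then the game has exactly one equilibrium, and the penalty theorem holds. For every $N\ge2$, both conclusions can fail at equality.

**Proof:** Since $|Ry(t)|\le\int_0^t|y|$, we have $\|R\|\le2T/\pi$. Hence we may take $\mu_i=0$ and $\sum s_iq_i<8$. For sharpness, use the game constructed in Theorem 1.1 with $\mu_i=0$, $q_i=1$ and $s_i=8/N$. □

**Remark 1.5** If all $\mu_i>0$, the counterexample with $f=0$ and $z_i=0$ satisfies every hypothesis of [1, Theorem 1.2] other than (B6). If $\gamma>1$, any vanishing $\mu_i$ can be made positive. Indeed, after dividing a decomposition of $\gamma e$ by $\gamma$, each nonzero $w_i$ satisfies its defining inequality strictly. These examples therefore also limit that theorem in its general, nonquadratic form.

## §2. The Largest Admissible Penalty Parameter. The Error Constant.

From now on the bounds are common to all players: $s_i=s$, $q_i=q$ and $\mu_i=0$. Multiplying the state by $\sqrt q$ changes $(s,q,\varepsilon,\hat p_i)$ into $(sq,1,q\varepsilon,\hat p_i/\sqrt q)$, so we take $q=1$. By Proposition 1.3, $\gamma=Ns/8$. In this section we assume $\theta=1-\gamma>0$.

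Let $\varepsilon^*$ be the supremum of the numbers $\bar\varepsilon$ such that $J_\varepsilon$ has exactly one critical point for every game in $\mathcal G$ and every $\varepsilon\in(0,\bar\varepsilon)^{N+1}$. Write

$$|\varepsilon|_N^2=N^2\varepsilon_0^2+\sum_i\varepsilon_i^2,\qquad\|\hat p\|^2=\sum_{i=0}^N\|\hat p_i\|^2,\qquad\kappa=\frac{N+2}N\,\frac{(1+4\sqrt\theta)^4}{\theta^2},$$

$$\varepsilon_-=\frac{16}{N^2\ell^2\kappa},\qquad\varepsilon_+=\frac{16\,\theta^2}{N\,((N+4)\gamma-2)\,\ell^2}\quad(\text{for }\theta\le\tfrac12).$$

**Theorem 2.1**

(i) If $\varepsilon_0<\varepsilon_-$, then $H_\varepsilon$ is coercive for every game in $\mathcal G$ and all $\varepsilon_1,\dots,\varepsilon_N>0$. If $\varepsilon_0\le\varepsilon_-/2$, then

$$\|u_\varepsilon-\hat u\|\le2\kappa\ell\,|\varepsilon|_N\|\hat p\|.$$

(ii) If $\theta\le\frac12$, then $\varepsilon_-\le\varepsilon^*\le\varepsilon_+$. In particular, uniformly in $N$ and $\ell$,

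$$\varepsilon^*=\frac{16\,\theta^2}{N(N+2)\ell^2}\big(1+O(\sqrt\theta)\big).$$

(iii) Let $\theta\le\frac12$. For every $\varepsilon\in(0,\infty)^{N+1}$ there is a game in $\mathcal G$, with constant matrices, invertible $C_i$ and $\hat p\ne0$, such that for all small $\alpha>0$

$$\|u_{\alpha\varepsilon}-\hat u\|\ge\frac{\ell}{22\,\theta^2}\,|\alpha\varepsilon|_N\|\hat p\|.$$

Since $\kappa\theta^2$ is bounded by an absolute constant, (i) and (iii) agree up to an absolute factor.

**Proof:** Write $\|h\|_0^2=\langle H_0h,h\rangle$. The main step is the following estimate.

**Lemma 2.2** For every game in $\mathcal G$ we have $\langle Gh,h\rangle\ge\theta\|h\|^2$, and

$$\|h\|^2\le\kappa\|h\|_0^2,\qquad\|P_0h\|^2\le\tfrac18N^2\ell^2\kappa\|h\|_0^2,\qquad\|P_ih\|^2\le4\ell^2\kappa\|h\|_0^2.$$

**Proof:** Let $\|h\|=1$, and put

$$w_i=K_ih_i,\qquad W=\sum_iw_i,\qquad\sigma=\langle Gh,h\rangle,\qquad\zeta_i=(Q_i-\tfrac12)W+\tfrac N4w_i.$$

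For an $N$-tuple $(y_i)$ we use the norm $[y_i]=(\frac2N\sum\|y_i\|^2)^{1/2}$. Since $\|Q_i-\frac12\|\le\frac12$, the number

$$\delta=\tfrac12\|W\|^2-[(Q_i-\tfrac12)W]^2$$

is nonnegative. Expanding $[\zeta_i]^2$ gives

$$\sigma=1+\sum_i\langle Q_iW,w_i\rangle=1-[\tfrac N4w_i]^2+[\zeta_i]^2+\delta.$$

By (A2), $[\frac N4w_i]^2\le\gamma$. Hence $\sigma\ge\theta+[\zeta_i]^2+\delta$, which proves the first claim. It also gives

$$\tfrac12\|W\|^2=[\zeta_i-\tfrac N4w_i]^2+\delta\le(1+[\zeta_i])^2+\delta\le(1+\sqrt\sigma)^2. \tag{2.1}$$

Next, $Q_0W=\frac N4W+\sum\zeta_i$ and $\|\sum\zeta_i\|\le N\sqrt{\sigma/2}$. Thus

$$\|Q_0W\|\le\frac N{\sqrt8}(1+3\sqrt\sigma). \tag{2.2}$$

By (2.1) and (2.2), $[Q_i^{1/2}W]^2=\frac2N\langle Q_0W,W\rangle\le(1+2\sqrt\sigma)^2$. Applying $Q_i^{1/2}$ to the definition of $\zeta_i$, we get

$$[\tfrac N4Q_i^{1/2}w_i]\le[\zeta_i]+\tfrac12[Q_i^{1/2}W]\le\tfrac12(1+4\sqrt\sigma).$$

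Therefore

$$\langle Dh,h\rangle=1+\sum_i\|Q_i^{1/2}w_i\|^2\le\frac{N+2}N(1+4\sqrt\sigma)^2.$$

The Cauchy–Schwarz inequality gives $\sigma^2\le\langle Dh,h\rangle\|h\|_0^2$. Since $(1+4\sqrt\sigma)^4/\sigma^2$ is decreasing and $\sigma\ge\theta$, it follows that

$$(1+4\sqrt\sigma)^2\le\kappa\|h\|_0^2. \tag{2.3}$$

This proves the bound on $\|h\|$ and, with (2.2), the bound on $P_0h$.

Finally, $\|Q_iK_iv\|^2\le\langle D_iv,v\rangle$ for all $v$. Take $v=D_i^{-1}(Gh)_i$ and use (2.1), (2.3) and $\kappa\ge625$:

$$\|P_ih\|\le\ell(\|W\|+\|h\|_0)\le\ell(\sqrt{2\kappa}+1)\|h\|_0\le2\ell\sqrt\kappa\,\|h\|_0.\qquad\square$$

*Proof of (i).* By (1.3) and Lemma 2.2, $H_\varepsilon\ge(1-\varepsilon_0/\varepsilon_-)H_0$. If $\varepsilon_0\le\varepsilon_-/2$, test (1.4) with $h=u_\varepsilon-\hat u$:

$$\tfrac12\|h\|_0^2\le\tfrac12\sum_{i=0}^N\varepsilon_i\|\hat p_i\|\,\|P_ih\|\le\ell\sqrt\kappa\,|\varepsilon|_N\|\hat p\|\,\|h\|_0.$$

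The estimate follows from $\|h\|\le\sqrt\kappa\|h\|_0$.

*Proof of (ii).* The lower bound follows from (i). For the upper bound, use the setting (1.6). Choose unit vectors $\omega_i\perp e$ with $\sum\omega_i=0$, and put

$$e_i^\pm=\tfrac12e\pm\tfrac{\sqrt3}2\omega_i,\qquad B_i=\frac{\sqrt s}\ell\,e_i^+,\qquad C_i=(e_i^-)^*,\qquad h_i=\frac\chi{\sqrt N}. \tag{2.4}$$

This game lies in $\mathcal G$, and $\|h\|=1$. From $e_i^+\cdot e_i^-=-\frac12$ and $\sum e_i^\pm=\frac N2e$ we compute

$$Kh=\sqrt{2\gamma}\,\psi e,\qquad Q_0e=\tfrac N4e,\qquad Gh=G^*h=\theta h,\qquad Dh=\frac{N+2\gamma}Nh.$$

Consequently

$$H_0h=\frac{N\theta^2}{N+2\gamma}h,\qquad P_0h=N\ell\sqrt{\frac\gamma8}\,\chi e,\qquad P_ih=\ell\sqrt{\frac\gamma2}\,\frac{N+2}{N+2\gamma}\,\chi e_i^-. \tag{2.5}$$

Also $E_0(\chi e)=\frac14N\ell^2\chi e$. Hence, as $\varepsilon_1,\dots,\varepsilon_N\to0$,

$$\langle H_\varepsilon h,h\rangle\to\frac{N\theta^2}{N+2\gamma}-\frac{N^2\ell^2\gamma/8}{2/\varepsilon_0+N\ell^2/4}.$$

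Since $\gamma(N+2\gamma)-2\theta^2=(N+4)\gamma-2$, the limit is negative exactly when $\varepsilon_0>\varepsilon_+$. For such $\varepsilon_0$ and small $\varepsilon_i$, the operator $H_\varepsilon$ has a negative direction, while $H_0$ is coercive. Thus $H_{\alpha\varepsilon}$ is singular for some $\alpha\in(0,1)$, and $\varepsilon^*\le\varepsilon_+$.

*Proof of (iii).* We first choose the multipliers and then the data that produce them. In the game (2.4), let $y_i=\varepsilon_iP_ih$ for $0\le i\le N$, and let $\bar y$ be the mean of these $N+1$ functions. Prescribe

$$\hat p_i=y_i-\bar y\quad(1\le i\le N),\qquad\hat p_0=\sum_i\hat p_i=\bar y-y_0.$$

Then

$$\sum_i\langle y_i,\hat p_i\rangle-\langle y_0,\hat p_0\rangle=\|\hat p\|^2. \tag{2.6}$$

Each $y_i$ with $i\ge1$ is a multiple of $\chi e_i^-$, and $\sum e_i^-(e_i^-)^*\le\frac34NI$. Keeping only the component of $y_i-\bar y$ orthogonal to $e_i^-$ gives $\|\hat p\|^2\ge\frac N4\|\bar y\|^2$. With (2.5) and $\gamma\ge\frac12$, this yields

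$$\frac{\ell^2}{16}|\varepsilon|_N^2\le\sum_{i=0}^N\|y_i\|^2=\|\hat p\|^2+(N+1)\|\bar y\|^2\le7\|\hat p\|^2. \tag{2.7}$$

Now replace $C_i$ by the invertible matrix $(\eta I+(1-\eta)Q_i)^{1/2}$, where $0<\eta<1$. The game stays in $\mathcal G$. Write $\hat p_i=\chi\pi_i$ with $\pi_i\in\mathbb R^3$, and set

$$z_i=-\ell^{-1}\psi\,C_i^{-1}\pi_i,\qquad\hat u_i=-B_i^*\hat p_i,\qquad f=-\sum_iB_i\hat u_i.$$

Then $\hat u$ is the equilibrium, its state is $0$, and its multipliers are the prescribed ones. By (1.4),

$$\lim_{\alpha\to0}\frac{u_{\alpha\varepsilon}-\hat u}\alpha=\tfrac12H_0^{-1}\Big(\varepsilon_0P_0^*\hat p_0-\sum_i\varepsilon_iP_i^*\hat p_i\Big).$$

The right side is continuous in $\eta$ at $\eta=0$. There, by (2.5)–(2.7), its inner product with $h$ has modulus at least

$$\frac{\|\hat p\|^2}{2\theta^2}\ge\frac{\ell\,|\varepsilon|_N\|\hat p\|}{8\sqrt7\,\theta^2}.$$

Since $8\sqrt7<22$, any sufficiently small $\eta$ proves (iii). □

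**Remark 2.3** The computations in [1] use equal parameters. For $N\ge5$, this choice does not avoid the breakdown. In the game (2.4), set every $\varepsilon_j=k\theta^2$ and let $\theta\to0$. By (2.5),

$$\theta^{-2}\langle H_\varepsilon h,h\rangle\to\frac N{N+2}-\frac{k\ell^2N(N-4)}{16}.$$

If $k>16/((N+2)(N-4)\ell^2)$ and $\theta$ is small, the penalized inf-sup is $-\infty$.

**Remark 2.4** The factor $\theta^{-2}$ is specific to the min-max penalty. Suppose instead that each player separately minimizes

$$\tfrac12\|u_i\|^2+\min_r\big[F_i(Rf+Ku+Rr)+\|r\|^2/\varepsilon_i\big].$$

This replaces $Q_i$ by an operator between $0$ and $I$, and the proof of $\langle Gh,h\rangle\ge\theta\|h\|^2$ still applies. At $\hat u$, the minimizing $r$ satisfies $\|r\|\le\frac12\varepsilon_i\|\hat p_i\|$, and player $i$'s gradient is $K_i^*Q_iRr$. For all $\varepsilon_i>0$, the new game therefore has a unique equilibrium, at distance at most $\frac{\ell\sqrt s}{2\theta}(\max\varepsilon_i)\|\hat p\|$ from $\hat u$.

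## §3. Solvability for All Penalty Parameters

Lemma 2.1 of [1] asserts that, for small $B_i$, the maximum of $J_\varepsilon$ over all $(x^i,v_i)$ is strictly convex and coercive in $(x,u)$. It places no restriction on $\varepsilon$. By the elimination in §1, this conclusion is equivalent to coercivity of $H_\varepsilon$. We keep the common bounds of §2, with $q=1$ and arbitrary $s>0$.

**Theorem 3.1** The operator $H_\varepsilon$ is coercive for every game in $\mathcal G$ and every $\varepsilon\in(0,\infty)^{N+1}$ if and only if

$$Ns\le2\quad(N=2),\qquad\qquad Ns\le\frac1{N-2}\quad(N\ge3). \tag{3.1}$$

**Proof:** Take $f=0$ and $z_i=0$, so that $\langle H_\varepsilon h,h\rangle=2V_\varepsilon(h)$. In (1.2), drop the first bracket, which is nonnegative. In the other brackets, put $r_i=0$ and use $Q_i\le I$. This gives

$$\langle H_\varepsilon h,h\rangle\ge\Psi(h):=\|h\|^2-\sum_i\min_{v_i}\big(\|v_i\|^2+\|Kh+K_i(v_i-h_i)\|^2\big).$$

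With $k=(I+K^*K)h$, evaluation of the minima yields

$$\Psi(h)=\sum_i\langle(I+K_i^*K_i)^{-1}k_i,k_i\rangle-N\|Kh\|^2\ge\frac{\|(I+K^*K)h\|^2}{1+s}-N\|Kh\|^2.$$

The spectrum of $K^*K$ lies in $[0,Ns]$. Hence $\Psi\ge0$ provided that

$$(1+\tau)^2\ge N(1+s)\tau\qquad\text{for }0\le\tau\le Ns.$$

Assume (3.1). For $N=2$, this inequality follows from $(1+\tau)^2\ge4\tau$. For $N\ge3$, the function $(1+\tau)^2/\tau$ decreases on $(0,Ns]$, and at $\tau=Ns$ the inequality reads $1-(N-2)Ns\ge0$.

Let $h\neq0$. The dropped bracket has a positive minimum unless $Q_0Kh=0$. In that case $P_0h=0$ and $Gh=h$, so (1.3) again gives $\langle H_\varepsilon h,h\rangle>0$. Since $H_\varepsilon-I$ is compact, $H_\varepsilon$ is coercive.

For necessity, use (1.6) with $C_i=I$, $h_i=\chi$ and $B_i=\sqrt s\,e_i/\ell$, where the $e_i$ are unit vectors. Let $\varepsilon_0\to\infty$ and $\varepsilon_1,\dots,\varepsilon_N\to0$. The choice $r=-\sum B_ih_i$ shows that the minimum of the first bracket tends to $0$. Thus $\langle H_\varepsilon h,h\rangle\to\Psi(h)$.

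For $N=2$, take $e_1\perp e_2$. Then $\Psi(h)=2(1-s)$. For $N\ge3$, take all $e_i=e$. Then

$$\Psi(h)=N\,\frac{1-N(N-2)s}{1+s}.$$

In each case $\Psi(h)<0$ when (3.1) fails. □

**Remark 3.2** No positive smallness bound can secure the saddle point property of [1, Lemma 2.2] for all $\varepsilon$. Suppose $B_jh_j\ne0$, and move $(x,u_j)$ in the direction $(K_jh_j,h_j)$ with all other variables fixed. The second derivative of $J_\varepsilon$ is

$$\|h_j\|^2+\langle Q_0K_jh_j,K_jh_j\rangle-2\|B_jh_j\|^2\sum_{i\ne j}\varepsilon_i^{-1}.$$

This is negative for small $\varepsilon$, and the sup-inf is then $-\infty$.

## §4. Examples

**Example 1** Take $N=2$, $\ell=1$ and $s=4$ in (2.4), and omit the unused third coordinate. With targets equal to $1$, the game is

$$\dot x_1=u_1+u_2,\qquad\dot x_2=\sqrt3\,(u_1-u_2),\qquad x(0)=0,$$

$$J_{1,2}=\tfrac12\int_0^T\Big[\big(\tfrac12x_1\mp\tfrac{\sqrt3}2x_2-1\big)^2+u_{1,2}^2\Big]dt.$$

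Corollary 1.4 applies exactly when $T<\pi/2$. The failure at $T=\pi/2$ can be checked directly. Put $U_i=\int_0^tu_i$. The equilibrium conditions are

$$\ddot U_1=U_1-2U_2+1,\qquad\ddot U_2=U_2-2U_1+1,\qquad U_i(0)=\dot U_i(T)=0.$$

Hence $U_1+U_2=2-2\cos t+k\sin t$ for some $k$. Its derivative at $\pi/2$ equals $2$, so there is no equilibrium.

**Example 2** The game for which (B6) was left unverified in [1, §4] has $A=1$, $T=\pi/4$ and $C_1=C_2=1$. After the control weights are normalized, $B_1=B_2=\sqrt2$. For $x(0)=0$, integration by parts gives

$$\int_0^{\pi/4}\big[(\dot x-x)^2-2x^2\big]dt=\int_0^{\pi/4}(\dot x-x\cot t)^2dt\ge0,$$

with equality for $x=\sin t$. Thus $\|R\|^2=\frac12$, $s=1$ and $\gamma=\frac14$, so the penalty theorem holds. Moreover $Ns=2$, which is the endpoint of (3.1). The penalized min-max problem for this game therefore has exactly one solution for every choice of positive penalty parameters.
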